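\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Rates of Superfast Methods with Arbitrary Linear Oracles and their Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension $n$, the fast gradient method reads $n$ numbers per iteration and converges as $N^{-2}$. The Hyperfast Second-Order Method reads about $n^2$ numbers and converges as $N^{-5}$. We find the best rate for every polynomial budget $w(n)\ge n$, when the method is randomized and may evaluate any $w(n)$ linear functionals of the objective in each round. Let $m$ be the least even integer with $\liminf w(n)/n^m=0$. For convex functions with Lipschitz derivatives of orders $1,\dots,p$, the optimal dimension-free rate is $N^{-(3s-2)/2}$ with $s=\min\{m,p+1\}$, up to a logarithmic factor. Function values alone attain it. So the rate improves exactly at the budgets $n^2,n^4,n^6,\dots$, whatever the oracle is. The lower bound comes from a theorem that lifts any smooth convex zero-chain to this model with no loss in the constants. For $m\ge4$ a second argument works in polynomial dimension: with $n^{m-\delta}$ measurements per round, convex polynomials of degree $m$ require $\Omega(\min\{\e^{-2/(3m-2)},n^{c\delta}\})$ rounds.
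\end{abstract}

\section{Introduction}

The complexity of tensor methods is well understood when the order of the oracle equals the order of smoothness. For a convex function with Lipschitz $p$-th derivative, the Monteiro--Svaiter scheme \cite{MS} leads to the rate $N^{-(3p+1)/2}$ \cite{Gas,KovG,CHJJS}, and this rate is optimal \cite{ASS,GKNS}. Nesterov \cite{Nes} discovered that the two orders need not agree: by convexity, a second-order method can profit from a Lipschitz third derivative. Kamzolov and Gasnikov \cite{KG} and Nesterov \cite{Nes2} brought such methods to the rate $\tilde O(N^{-5})$. Higher orders were studied in \cite{AN}.

The paper \cite{KG} closes with two remarks. Its authors expect that superfast schemes of the first and zero order do not exist. They also note that the rate $\tilde O(N^{-5})$ is available to a method that spends about $n$ gradients, or $n^2$ function values, per iteration. These remarks suggest that the resource behind acceleration is the quantity of numbers read in one iteration. Are $n^2$ numbers necessary to beat $N^{-2}$? What can be gained with $n^3$ of them? Could a sketch of a high-order derivative, a large batch of gradients, or a collection of integrals be more useful than a Hessian?

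The closest earlier work is that of Dorn \cite{Dorn}. For the oracle that returns all derivatives up to order $q$ at a point, he shows that the rate on very smooth functions is governed by the least even integer above $q$. His lower bounds use Gaussian perturbations and hold for randomized methods with $o(n)$ oracle calls per round. For sequential Hessian calls he also gives a polynomial bound on the dimension. These results leave open what can be done with $n$ Hessians, $n^2$ gradients or $n^3$ function values per round. Other parallel lower bounds \cite{Nem,GKNS}, \cite[Theorem 1.1]{Dorn} allow huge batches. However, they need a local oracle, and they give only the exponent $(3p+1)/2$, which does not depend on the batch. The total number of function values needed for quadratics is bounded from below in \cite{DDL}. Arbitrary linear measurements form a classical model \cite{TWW}. In this model Kacham and Woodruff \cite{KW} proved that $\Omega(\log(n^2/w)/\log\log n)$ rounds of $w$ measurements are needed to recover a planted low-rank matrix.

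We answer the questions above for all linear oracles at once. With $w=n^a$ measurements per round, the optimal dimension-free rate on sufficiently smooth convex functions is the following, up to logarithms.
\[
\begin{array}{c|cccc}
a & [1,2) & [2,4) & [4,6) & [2k,2k+2)\\ \hline
\text{rate} & N^{-2} & N^{-5} & N^{-8} & N^{-(3k+2)}
\end{array}
\]
The thresholds are sharp up to constant factors. In particular, no method with $o(n^2)$ numbers per round is superfast, and no method with $o(n^4)$ numbers per round improves the exponent of \cite{KG}.

There are two lower bound arguments. The first shows that a zero-chain, which is built to resist one $q$th-order call per round, also resists $o(n^{q+1})$ arbitrary measurements per round after a small perturbation. It needs a very large dimension, because its bound on the information held by the method is multiplied in every round. The same effect limits \cite{KW} to logarithmically many rounds. The second argument stops this growth for polynomials of degree at least four. It shows that most of the information gained does not help the method to aim its next measurements.

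Section 2 describes the model and the probabilistic tools. Section 3 proves the lifting theorem. Section 4 gives a zero-order method and the optimal rates. Section 5 proves the lower bound in polynomial dimension. Section 6 contains applications, and Section 7 concludes.

\section{Methods with Linear Measurements}

We minimize a convex function $f$ on $\R^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or a tensor. The symbol $\|\cdot\|_\op$ denotes the largest value of a multilinear form on unit vectors. For a random vector $X$ we put $\|X\|_{L^k}=(\E\|X\|^k)^{1/k}$. Positive constants $c,C$ may change from line to line and never depend on $n$ or on the method.

A \emph{measurement} is a linear functional $f\mapsto\ell(f)\in\R$, defined on a linear space that contains the objectives and $C^\infty(\R^n)$. It need not be local or continuous. A \emph{method of width $w$ with $N$ rounds} chooses $w$ measurements in each round, using a random seed and the previous replies, and receives their exact values. It then returns a point $\hat x$. Computation is free. The rules are defined on all histories. The output, and the value of a chosen functional on any fixed function, are measurable in the seed and the history.

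Our hard objectives have the form
\[
f=f_0+\mathcal E(S+\beta^{-1/2}G).
\]
Here $f_0$ is known, and $\mathcal E$ is a known linear map from a finite-dimensional Euclidean space $\mathcal H$ to functions. The signal $S\in\mathcal H$ is random, and $G$ is an independent standard Gaussian vector in $\mathcal H$. Such masks are used in \cite{SER,KW,Dorn}. The law of $f$ will not depend on the method, so we fix the seed and average over it at the end.

Up to a known constant, a measurement equals $\la Q,S+\beta^{-1/2}G\ra$ for some $Q\in\mathcal H$. Orthogonalize the vectors $Q$ of round $t$ against all earlier ones, and let $P_t$ be the orthogonal projector onto their span. It has rank at most $w$, and round $t$ reveals exactly $\sqrt\beta P_tS+P_tG$. Given $S$ and the past, the part of $G$ not yet measured is still standard Gaussian. Hence the joint law of $S$ and the replies does not change if the replies are
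\begin{equation}\label{true}
Y_t=\sqrt\beta\,P_tS+P_tG_t
\end{equation}
with independent standard Gaussian vectors $G_t$.

We will modify \eqref{true} so that it takes the following form. There is a hidden random element $\xi$ and a transcript $\T_r=(b_1,Y_1,\dots,b_r,Y_r)$. The past $\T_{t-1}$ determines $P_t$ and a set $\mathcal B_t$ of at most $e^B$ elements. The message $b_t\in\mathcal B_t$ is a function of $(\xi,\T_{t-1})$, and
\begin{equation}\label{exp}
Y_t=\mu_t+X_t+P_tG_t,\qquad \|X_t\|^2\le\Lambda_t .
\end{equation}
Here $\mu_t$ is a function of $(\T_{t-1},b_t)$ and $X_t$ is a function of $(\xi,\T_{t-1})$. Both lie in the range of $P_t$, and the $\Lambda_t$ are constants. Let $\Prob$ be the law of this experiment. Let $\Prob_0$ be the law obtained when $b_t$ is uniform on $\mathcal B_t$ and $X_t$ is replaced by zero. Under $\Prob_0$ the transcript is independent of $\xi$.

The first part of the next lemma is a version of the truncated likelihood argument of \cite{SER}.

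\begin{lemma}\label{transfer}
(i) If $k\ge\max\{1,\,rB+\sum_{t\le r}\Lambda_t\}$, then every function $\Psi$ of $(\xi,\T_r)$ satisfies
\[
\|\Psi\|_{L^k(\Prob)}\le2\|\Psi\|_{L^{2k}(\Prob_0)}.
\]
(ii) Let $Z$ be a function of $\xi$. The relative entropy of the law of $(Z,\T_r)$ under $\Prob$ with respect to its law under $\Prob_0$ is at most
\[
rB+\frac12\sum_{t\le r}\E\big\|\E[X_t\mid Z,\T_r]\big\|^2 .
\]
\end{lemma}
\begin{proof}
(i) The density $d\Prob/d\Prob_0$ is the product over $t\le r$ of the factors
\[
|\mathcal B_t|\cdot\one\{b_t\text{ is the true message}\}\cdot\exp\big(\la X_t,Y_t-\mu_t\ra-\tfrac12\|X_t\|^2\big).
\]
Under $\Prob_0$, given $(\xi,\T_{t-1})$, the square of this factor has mean at most $e^{B+\Lambda_t}$. So the density has second moment at most $e^k$. Cauchy--Schwarz gives $\E|\Psi|^k\le e^{k/2}(\E_0|\Psi|^{2k})^{1/2}$.

(ii) Use the chain rule. The law of $Z$ is the same under both measures, and each message contributes at most $B$. Given $(Z,\T_{t-1},b_t)$, the vector $Y_t-\mu_t$ has density $\varrho(y)=\E\exp(\la X_t,y\ra-\|X_t\|^2/2)$ with respect to the standard Gaussian measure on the range of $P_t$. The logarithmic Sobolev inequality \cite{Gross} bounds its relative entropy by $\frac12\E\|\nabla\log\varrho(Y_t-\mu_t)\|^2$. By Bayes' formula, $\nabla\log\varrho(Y_t-\mu_t)=\E[X_t\mid Z,\T_t]$. Jensen's inequality allows us to replace $\T_t$ by $\T_r$.
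\end{proof}

In the lower bounds, $v_1,v_2,\dots$ and $g_1,g_2,\dots$ are independent $\mathcal N(0,I/n)$ vectors in $\R^n$. We use three standard facts.
\begin{itemize}
\item[(G1)] A locally Lipschitz function $\Psi$ of these vectors satisfies $\|\Psi-\E\Psi\|_{L^k}\le C\sqrt{k/n}\,\|\nabla\Psi\|_{L^k}$ for $k\ge1$ \cite{Pis}. In particular, $\|v_i\|_{L^k}\le 1+C\sqrt{k/n}$.
\item[(G2)] For $d_1\times d_2$ matrices $A_i$ and independent standard normal $\gamma_i$, one has \cite{Tropp}
\[
\E\Big\|\sum_i\gamma_iA_i\Big\|_\op\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iA_i^TA_i\Big\|_\op,\Big\|\sum_iA_iA_i^T\Big\|_\op\Big\}^{1/2}.
\]
\item[(G3)] A standard Gaussian tensor $G\in(\R^n)^{\otimes d}$ satisfies $\|G\|_\op\le C_d\sqrt n$ with probability at least $1-e^{-n}$. This is a union bound over a $\frac1{2d}$-net of the sphere in each argument.
\end{itemize}

\begin{lemma}\label{small}
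Let $W=v_{i_1}\otimes\dots\otimes v_{i_d}$, where the indices may repeat.

(i) If a seminorm $\nu$ is bounded by the Euclidean norm, then
\[
\E\nu(W)\le C_d\big(\E\nu(g_1\otimes\dots\otimes g_d)+n^{-1/2}\big).
\]
(ii) If a linear map $P$ has rank at most $w$ and norm at most one, then
\[
\|PW\|_{L^k}\le C_d\big(\sqrt{w/n^d}+\sqrt{k/n}\big),\qquad 1\le k\le2n.
\]
\end{lemma}
\begin{proof}
(i) Put $I_i=\{l:i_l=i\}$ and realize $v_i=|I_i|^{-1/2}\sum_{l\in I_i}g_l$. Then $g_l=|I_{i_l}|^{-1/2}v_{i_l}+\zeta_l$. The $\zeta_l$ are centered, jointly Gaussian and independent of the $v_i$, and each $\E\,\zeta_l\otimes\zeta_{l'}$ is a bounded multiple of $I/n$. By Wick's formula, $\E[g_1\otimes\dots\otimes g_d\mid v]$ equals $\alpha W$, with $\alpha\ge d^{-d/2}$, plus at most $C_d$ other terms. Each of those terms contains a factor $I/n$, whose Euclidean norm is $n^{-1/2}$. Now apply Jensen's inequality.

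(ii) The covariance of $g_1\otimes\dots\otimes g_d$ is $n^{-d}I$, so $\E\|P(g_1\otimes\dots\otimes g_d)\|^2\le w/n^d$. Part (i) then bounds $\E\|PW\|$. The gradient of $\|PW\|$ has norm at most $d\max_l\|v_{i_l}\|^{d-1}$, and (G1) finishes the proof.
\end{proof}

\section{Lifting of Zero-Chains}

Following \cite{CDHS}, we call $F\in C^\infty(\R^K)$ a \emph{zero-chain of order $q\ge1$} if the following holds for $2\le i\le K$. At every point with $y_{i-1}=\dots=y_K=0$, all partial derivatives of order at most $q$ that involve one of $y_i,\dots,y_K$ vanish. A $q$th-order method that moves only along coordinates seen in its derivatives thus finds at most one new coordinate per call. Constants in this section may depend on $F$.

We first replace the chain by a polynomial. Call a monomial $y^\alpha$ \emph{forbidden} if the largest index of its variables is some $i\ge2$ and $\alpha_{i-1}+\alpha_i\le q$.

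\begin{lemma}\label{poly}
On any ball centered at the origin and for any $d$, a zero-chain of order $q$ is a limit in $C^d$ of polynomials with no forbidden monomials.
\end{lemma}
\begin{proof}
Consider the linear operator
\[
\mathcal RF(y)=\sum_{i=2}^K\ \sum_{a\ge0,\ b\ge1,\ a+b\le q}\frac{y_{i-1}^ay_i^b}{a!\,b!}\,\partial_{i-1}^a\partial_i^bF(y_1,\dots,y_{i-2},0,\dots,0).
\]
It is continuous from $C^{d+q}$ to $C^d$ on the ball, and it vanishes on zero-chains. Applied to a polynomial, it returns the sum of the forbidden terms. If polynomials $F_l$ tend to $F$ in $C^{d+q}$, then $F_l-\mathcal RF_l$ tend to $F$ in $C^d$.
\end{proof}

The next lemma says that $o(n^{q+1})$ measurements also find only one coordinate per round. It does not use convexity.

\begin{lemma}\label{lift}
Let $F$ be a zero-chain of order $q$ on $\R^K$. Fix an integer $d\ge0$ and $\rho,\delta>0$. There is $\kappa>0$ with the following property. If $w/n^{q+1}+1/n\le\kappa$, then there are a random polynomial $\mathcal P$ on $\R^n$ and a random matrix $O\in\R^{n\times K}$ with orthonormal columns such that, for every method of width $w$ with $N<K$ rounds applied to $\mathcal P$, with probability at least $1-\delta$:
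\begin{itemize}
\item[(a)] $\|D^j(\mathcal P-F\circ O^T)(x)\|_\op\le\delta$ for all $\|x\|\le\rho$ and $0\le j\le d$;
\item[(b)] $|(O^T\hat x)_i|\le\delta\|\hat x\|$ for all $i>N$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{poly}, choose a polynomial $\tilde F$ with no forbidden monomials that is $\delta/2$-close to $F$ in $C^d$ on the ball of radius $\rho$. Let
\[
\mathcal H=\bigoplus_{j\le\deg\tilde F}(\R^n)^{\otimes j},\qquad \mathcal E(T)(x)=\sum_j\la T_j,x^{\otimes j}\ra .
\]
Define $S\in\mathcal H$ by replacing each monomial $y^\alpha$ of $\tilde F$ with $v_1^{\otimes\alpha_1}\otimes\dots\otimes v_K^{\otimes\alpha_K}$. With $V=[v_1,\dots,v_K]$ we have $\mathcal E(S)=\tilde F\circ V^T$. Put
\[
\beta=n/\eta^2,\qquad\mathcal P=\mathcal E(S+\beta^{-1/2}G),\qquad O=V(V^TV)^{-1/2}.
\]
As $n\to\infty$, $\|V-O\|_\op\to0$ in probability. By (G3) we can fix $\eta\in(0,1]$ so that the probability of (a) tends to one. From now on constants may also depend on $\tilde F$ and $\eta$.

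Write $S=S_{\le t}+S_{>t}$, where $S_{\le t}$ collects the monomials in $y_1,\dots,y_t$ alone. Since no monomial is forbidden, every term of $S_{>t}$ has at least $q+1$ factors from $v_t,\dots,v_K$. For a parameter $M\ge2$ define the events $E_t=\{\|P_tS_{>t}\|^2\le\kappa M^t\}$. Replace \eqref{true} by
\[
Y_t=\sqrt\beta\,P_t\big(S_{\le t}+\one_{E_t}S_{>t}\big)+P_tG_t .
\]
The two experiments coincide until some $E_t$ fails. So it suffices to study the modified one.

Fix $1\le r\le N+1$ and condition on $v_1,\dots,v_{r-1}$. Except with probability $Ke^{-cn}$, their norms are at most $2$. The first $r-1$ rounds have the form \eqref{exp} with $\xi=(v_r,\dots,v_K)$, no messages, $\mu_t=\sqrt\beta P_tS_{\le t}$ and $\Lambda_t=\beta\kappa M^t$. Lemma \ref{transfer}(i) applies with $k=2\beta\kappa M^{r-1}$. We will take $\kappa$ so small that $k\le n$.

Let $r\le N$. Under $\Prob_0$ the projector $P_r$ is independent of $\xi$. Apply Lemma \ref{small}(ii) to each term of $S_{>r}$, treating its known factors as part of the linear map. This gives
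\[
\E\|P_rS_{>r}\|\le C\big(\sqrt{w/n^{q+1}}+\sqrt{k/n}\big)\le C\sqrt{\kappa M^{r-1}} .
\]
By Markov's inequality, $E_r$ fails with conditional probability at most $CM^{-1/2}$.

Let $r=N+1$. Under $\Prob_0$ the output is independent of $v_i$ for $i>N$. With the convention $0/0=0$, we get $\E\big[|\la v_i,\hat x\ra|/\|\hat x\|\big]\le C\sqrt{\kappa M^K}$.

Choose $M$ with $CKM^{-1/2}\le\delta/2$, and then choose $\kappa$ small. Since $n\ge1/\kappa$, the other failure probabilities sum to at most $\delta/2$.
\end{proof}

It remains to make the objective convex and smooth on the whole space. As in \cite{Dorn}, we use a cutoff and a penalty. A cutoff on the logarithmic scale preserves all the constants, and this gives the lifting theorem.

\begin{theorem}\label{thm:lift}
Let $F$ be a convex zero-chain of order $q$ on $\R^K$ with $\|D^{j+1}F\|_\op\le L_j$ for $1\le j\le p$. Suppose that $F$ has a minimizer of norm at most $R$, and that $F(y)-\min F\ge\Delta>0$ whenever $y_K=0$. Then for every $\delta\in(0,1)$ there is $\kappa>0$ with the following property.

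Let $w/n^{q+1}+1/n\le\kappa$. For every randomized method of width $w$ with fewer than $K$ rounds there is a convex $f\in C^\infty(\R^n)$, with $\|D^{j+1}f\|_\op\le L_j+\delta$ for $1\le j\le p$ and a minimizer of norm at most $R+\delta$, such that
\[
\Prob\big\{f(\hat x)-\min f\ge\Delta-\delta\big\}\ge1-\delta .
\]
\end{theorem}
\begin{proof}
Assume $\min F=0$ and take $\mu=\delta/(2+2R^2)$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $\ell\ge1$ put $\chi(x)=\chi_0(\ell^{-1}\log(1+\|x\|^2))$. Then
\[
\|D^j\chi(x)\|_\op\le C\ell^{-1}(1+\|x\|)^{-j},\qquad 1\le j\le p+1.
\]
Let $O$ have orthonormal columns and put $F_O=F\circ O^T$. This function grows at most quadratically, and its gradient grows at most linearly. By the product rule,
\[
\|D^j(\chi F_O)-\chi D^jF_O\|_\op\le C/\ell,\qquad 2\le j\le p+1 .
\]
Choose $\ell$ so that $C/\ell\le\mu/4$ and $\chi=1$ on the ball of radius $R+1+\sqrt{2\Delta/\mu}$. Then $\bar f=\chi F_O+\frac\mu2\|x\|^2$ is $\frac34\mu$-strongly convex, and $\|D^{j+1}\bar f\|_\op\le L_j+\frac54\mu$. Also $\min\bar f\le\mu R^2/2$, so its minimizer has norm at most $R$.

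Apply Lemma \ref{lift} with $d=p+1$, a ball containing the support of $\chi$, and a tolerance $\delta'\le\delta$. Put $f=\chi\mathcal P+\frac\mu2\|x\|^2$. Up to a known constant, a measurement of $f$ is a measurement of $\mathcal P$. So (a) and (b) hold with probability at least $1-\delta'$.

On this event the derivatives of $f-\bar f$ of orders $0,\dots,p+1$ are at most $C\delta'$ everywhere. For small $\delta'$, the function $f$ is therefore $\mu/2$-strongly convex, obeys the stated bounds, and has $\min f\le\delta/2$. If $\|\hat x\|^2\ge2\Delta/\mu$, then $\bar f(\hat x)\ge\Delta$. Otherwise $\chi(\hat x)=1$ and $|(O^T\hat x)_K|\le\delta'\sqrt{2\Delta/\mu}$. For small $\delta'$, uniform continuity of $F$ on a ball then gives $\bar f(\hat x)\ge\Delta-\delta/4$. In both cases $f(\hat x)\ge\Delta-\delta/2$. Averaging over $f$ gives one admissible objective on which the method fails with probability at least $1-\delta$.
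\end{proof}

\section{Hyperfast Zero-Order Method and the Optimal Rates}

Let $\mathcal F_p(n)$ consist of the convex functions on $\R^n$ whose derivatives of orders $1,\dots,p$ are $1$-Lipschitz and which have a minimizer $x_*$ in the unit ball. Fix an integer $s$ with $2\le s\le p+1$, and put
\[
q_s=\max\{1,\,2\lfloor(s-1)/2\rfloor\}.
\]
We reach the rate $N^{-(3s-2)/2}$ with $O(n^{q_s})$ function values per round. The ideas in this upper bound are known \cite{Nes,AN,CHJJS,Dorn}. We give a short version that covers every $s$ and tolerates inexact derivatives.

Interpolate $f$ by a polynomial of degree $q_s$ at the points $x+t\alpha$, where $\alpha\in\mathbb Z_+^n$ and $|\alpha|\le q_s$. This uses $\binom{n+q_s}{q_s}$ values. It gives the derivatives of $f$ at $x$ up to order $q_s$ with error $O_n(t)$, uniformly over the class. We call this operation a \emph{probe}. Its accuracy can be prescribed arbitrarily.

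The auxiliary problem is to minimize $\varphi(z)=f(z)+\frac\lambda2\|z-y\|^2$ over the ball $\|z-y\|\le\rho$, where $(2\rho)^{s-2}\le\lambda$. Denote its solution by $z_*$. Put
\[
\omega_z(u)=\lambda\|u\|^2+\sum_{j\text{ even},\ 2\le j<s}\big|D^jf(z)[u]^j\big| .
\]
From a point $z$ of the ball we make the step
\begin{equation}\label{step}
z^+\in\arg\min\big\{\la\nabla\varphi(z),z'-z\ra+2\omega_z(z'-z):\ \|z'-y\|\le\rho\big\}.
\end{equation}

\begin{lemma}\label{inner}
There is $\vartheta=\vartheta(s)>0$ such that $\varphi(z^+)-\varphi(z_*)\le(1-\vartheta)(\varphi(z)-\varphi(z_*))$. If the model in \eqref{step} is known with uniform error $\zeta$, the right side increases by at most $2\zeta$.
\end{lemma}
\begin{proof}
Let $\|u\|\le2\rho$, so that $\|u\|^s\le\lambda\|u\|^2$. Put $b(t)=f(z+tu)-f(z)-t\la\nabla f(z),u\ra\ge0$ and
\[
d(u)=\varphi(z+u)-\varphi(z)-\la\nabla\varphi(z),u\ra=b(1)+\tfrac\lambda2\|u\|^2 .
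\]
On $[-1,1]$ the function $b$ differs from its Taylor polynomial of degree $s-1$ by at most $\lambda\|u\|^2/2$. The odd terms cancel in $b(1)+b(-1)$. Hence $b(1)\le\omega_z(u)$ and $d(u)\le2\omega_z(u)$.

On $[0,1]$ we have $0\le b(t)\le b(1)$, so the Taylor polynomial is bounded there by $d(u)$. Its coefficients are then at most $Cd(u)$. Hence $\omega_z(u)\le C_sd(u)$ with some $C_s\ge1$.

Take $u=z_*-z$ and $\vartheta=1/(2C_s)$. Since $\omega_z(\vartheta u)\le\vartheta^2\omega_z(u)$,
\[
\varphi(z^+)-\varphi(z)\le\vartheta\la\nabla\varphi(z),u\ra+2\vartheta^2C_sd(u)=\vartheta\big(\varphi(z_*)-\varphi(z)\big).
\]
A minimizer of the inexact model is a $2\zeta$-minimizer of the exact one.
\end{proof}

The outer loop is the damped Monteiro--Svaiter iteration of \cite{CHJJS}.

\begin{algorithm}[H]
\caption{One Phase of the Hyperfast Zero-Order Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $x_0$ and $\Delta\le1/2$ with $f(x_0)-f(x_*)\le\Delta$.
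\STATE Set $J=\lceil(2^{s-2}/\Delta)^{2/(3s-2)}\rceil$, $\lambda=J^2\Delta$, $\rho=J^{-3/2}$, $a=1/(J\Delta)$, $A_0=1/\Delta$, $u_0=0$.
\FOR{$k=0$ \TO $7J-1$}
\STATE Set $y_k=(A_kx_k+au_k)/(A_k+a)$.
\STATE Get $z_k$ by $\lceil C\log J\rceil$ steps \eqref{step}, with center and starting point $y_k$ and one probe per step. Get an approximation $g_k$ of $\nabla f(z_k)$ by one more probe.
\STATE Set $\delta_k=\min\{1,\lambda\rho/\|g_k\|\}$, $A_{k+1}=A_k+\delta_ka$, $u_{k+1}=u_k-a\delta_kg_k$, and
\[
x_{k+1}=\big((1-\delta_k)A_kx_k+\delta_k(A_k+a)z_k\big)/A_{k+1}.
\]
\ENDFOR
\RETURN $x_{7J}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{upper}
Start at the origin and run Algorithm \ref{alg} with $\Delta=\frac12,\frac14,\dots$. For $f\in\mathcal F_p(n)$ and $\e\le1/4$, this reaches accuracy $\e$ after $O(\e^{-2/(3s-2)}\log(1/\e))$ probes.
\end{lemma}
\begin{proof}
The choice of $J$ gives $(2\rho)^{s-2}\le\lambda$. Let $\Phi_k=A_k(f(x_k)-f(x_*))+\frac12\|u_k-x_*\|^2$, so that $\Phi_0\le3/2$.

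Suppose first that $z_k$ and $g_k$ are exact. The optimality condition is $z_k-y_k=-\delta_kg_k/\lambda$. Use convexity at $x_{k+1}$, and the linear lower bounds at $z_k$ for $f(x_k)$ and $f(x_*)$. Since $\lambda a^2=1/\Delta\le A_k$, we get
\begin{equation}\label{energy}
\Phi_{k+1}-\Phi_k\le(A_k+a)\la\delta_kg_k,z_k-y_k\ra+\tfrac12a^2\|\delta_kg_k\|^2\le-\tfrac12a^2\|\delta_kg_k\|^2 .
\end{equation}

Now let $z_k$ be within $\zeta$ of the exact solution and let $\|g_k-\nabla f(z_k)\|\le\zeta$. The vector $\delta_kg_k$ is the projection of $g_k$ onto the ball of radius $\lambda\rho$. Hence $\|z_k-y_k+\delta_kg_k/\lambda\|\le\zeta(1+2/\lambda)$. As long as $\Phi_k\le2$, we have $\|u_k\|\le3$, and \eqref{energy} holds with an additional term $\zeta J^C$. We also have $\|x_{k+1}\|\le\max\{\|x_k\|,3\}+\rho$. The sum of $7J\rho$ over the phases converges, so all points stay bounded. By Lemma \ref{inner} and strong convexity, $O(\log J)$ steps with accurate probes make the additional term at most $1/(14J)$. By induction, $\Phi_k\le2$ throughout the phase.

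If $\delta_k<1$, the right side of \eqref{energy} equals $-1/(2J)$. So there are at most $4J$ such steps. The other steps give $A_{7J}\ge4/\Delta$, and the gap after the phase is at most $\Delta/2$. It remains to sum the costs $O(J\log J)$ over the phases.
\end{proof}

For a width function $w(\cdot)$, let $N_{p,w}(\e)$ be the least $N$ with the following property. For every $n$, some method of width $w(n)$ with $N$ rounds reaches accuracy $\e$ on each $f\in\mathcal F_p(n)$ with probability at least $2/3$. Theorem \ref{thm:lift} and Lemma \ref{upper} together determine this number.

\begin{theorem}\label{thm:rates}
Let $p\ge1$, and let $w(n)\ge n$ be polynomially bounded. Let $m$ be the least even integer with $\liminf_{n\to\infty}w(n)/n^m=0$, and put $s=\min\{m,p+1\}$. Then, for all sufficiently small $\e$,
\[
c\,\e^{-\frac2{3s-2}}\ \le\ N_{p,w}(\e)\ \le\ C\,\e^{-\frac2{3s-2}}\log\frac1\e ,
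\]
where $c,C$ depend only on $p$ and $w(\cdot)$. The upper bound is attained by a deterministic method that uses only function values.
\end{theorem}
\begin{proof}
We have $q_s\le\max\{1,m-2\}$. Hence $w(n)\ge cn^{q_s}$ for all $n$, and a probe takes $O(1)$ rounds. Lemma \ref{upper} gives the upper bound.

For the lower bound, take an even convex $\psi\in C^\infty(\R)$ such that $\psi(t)=t^m$ on $[-1,1]$ and $\psi''$ has compact support. Let $K=N+1$. Put $\sigma=1$ if $m\le p+1$, and $\sigma=K^{-3/2}$ otherwise. Define
\[
F(y)=\sigma^{p+1}\sum_{i=1}^K\psi\Big(\frac{y_{i-1}-y_i}\sigma\Big),\qquad y_0=K^{-1/2}.
\]
This is a convex zero-chain of order $m-1$. It attains its minimum $0$ at the unit vector with all coordinates $K^{-1/2}$. The difference operator has norm at most $2$, so $\|D^jF\|_\op\le2^j\sup|\psi^{(j)}|$ for $2\le j\le p+1$, uniformly in $K$. If $y_K=0$, Jensen's inequality gives
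\[
F(y)\ge K\sigma^{p+1}\psi(K^{-3/2}/\sigma)=K^{-(3s-2)/2}=:\Delta .
\]
Apply Theorem \ref{thm:lift} with $\delta=\Delta/4$, in a large dimension where $w(n)/n^m$ is small enough. Replacing $f(x)$ by $cf(2x)$ puts the hard objectives into $\mathcal F_p(n)$. So every method with $N$ rounds has error at least $c\Delta$, with probability at least $3/4$, on some function of the class.
\end{proof}

\section{Lower Bound in Polynomial Dimension}

The proof of Lemma \ref{lift} loses a factor $M$ in every round. The reason is that $n^{m-1}$ measurements can reveal a whole slice $T[u,\cdot,\dots,\cdot]$ of a tensor of order $m$. If $u$ is slightly correlated with a hidden vector, the slice carries much more information about that vector than $u$ does. We show that for $m\ge4$ this information produces almost no new correlation. The slice is a weakly spiked tensor of order $m-1\ge3$, and such a tensor is close in law to pure noise. For a single nonadaptive observation this phenomenon is known \cite{MRZ}.

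In this section $m\ge4$ is even, $n\ge3$, and constants depend only on $m$. The first lemma isolates the slices. Away from them, the deviation term $\sqrt{k/n}$ of Lemma \ref{small} improves to $k/n$.

\begin{lemma}\label{light}
Let $0<\kappa\le1$ and $n\ge\kappa^{-2}$. Let $P$ be the orthogonal projector onto a space of symmetric tensors of order $m$, of dimension at most $\kappa^2n^m$. There is a subspace $U=U(P)\subset\R^n$ with $\dim U\le\kappa n$ whose orthogonal projector $\pi$ satisfies
\[
\big\|P(v-\pi v)^{\otimes m}\big\|_{L^k}\le C\big(\kappa\log^mn+k/n\big),\qquad 1\le k\le2n,
\]
for $v\sim\mathcal N(0,I/n)$.
\end{lemma}
\begin{proof}
Write $e_J$ for the standard basis tensors. The quadratic form
\[
u\mapsto n^{1-m}\sum_{J\in[n]^{m-1}}\|P(u\otimes e_J)\|^2
\]
has trace at most $\kappa^2n$. Let $U$ be spanned by its eigenvectors with eigenvalues above $\kappa$. Then $\dim U\le\kappa n$. Put $P'=P(I-\pi)^{\otimes m}$ and
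\[
\Phi(v)=\|P'v^{\otimes m}\|,\qquad\Psi(v)=\max_{\|u\|=1}\|P'(u\otimes v^{\otimes(m-1)})\| .
\]
By symmetry, $\|\nabla\Phi\|\le m\Psi$. Also $\|\nabla\Psi\|\le m\|v\|^{m-2}$. Two applications of (G1) give
\begin{equation}\label{twice}
\|\Phi\|_{L^k}\le\E\Phi+C\sqrt{k/n}\,\big(\E\Psi+\sqrt{k/n}\big).
\end{equation}
Lemma \ref{small}(ii) gives $\E\Phi\le C\kappa$. To bound $\E\Psi$, define for $0\le l\le m-1$
\[
\Psi_l^2=\max_{\|u\|=1}\ n^{l+1-m}\sum_{J\in[n]^{m-1-l}}\|P'(u\otimes g_1\otimes\dots\otimes g_l\otimes e_J)\|^2 .
\]
The choice of $U$ gives $\Psi_0^2\le\kappa$. Given $g_1,\dots,g_{l-1}$, we have $\Psi_l=\|\sum_i\gamma_iA_i\|_\op$, where $\gamma=\sqrt n\,g_l$ and
\[
A_iu=n^{(l-m)/2}\big(P'(u\otimes g_1\otimes\dots\otimes g_{l-1}\otimes e_i\otimes e_J)\big)_{J\in[n]^{m-1-l}} .
\]
Here $\|\sum_iA_i^TA_i\|_\op=\Psi_{l-1}^2$. Since $P'$ is a contraction,
\[
\Big\|\sum_iA_iu_i\Big\|^2\le\frac1n\prod_{t<l}\|g_t\|^2\sum_i\|u_i\|^2 .
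\]
This means that $\|\sum_iA_iA_i^T\|_\op\le n^{-1}\prod_{t<l}\|g_t\|^2$. By (G2),
\[
\E\Psi_l\le C\sqrt{\log n}\,\big(\E\Psi_{l-1}+n^{-1/2}\big).
\]
Lemma \ref{small}(i) now gives $\E\Psi\le C(\E\Psi_{m-1}+n^{-1/2})\le C\sqrt{\kappa\log^mn}$. Substitute this into \eqref{twice}.
\end{proof}

We now define the hard polynomial. Let $K=2N+2$ and $a_i=v_i-v_{i+1}$ for $1\le i<K$. Put
\begin{equation}\label{hard}
f(x)=\big(K^{-1/2}-\la v_1,x\ra\big)^m+\sum_{i<K}\la a_i,x\ra^m+\eta\Big(\frac{\la G,x^{\otimes m}\ra}{\sqrt n}+C_0\|x\|^m\Big),
\end{equation}
where $\eta=c_0\Delta$ and $\Delta=2^{-m}K^{-(3m-2)/2}$. The constants $C_0,c_0$ are chosen in the proof of Theorem \ref{thm:poly}. We give $v_1$ to the method. The replies then have the form \eqref{true} with $S=\sum_ia_i^{\otimes m}$ and $\beta=n/\eta^2$. A tensor enters $f$ only through its symmetrization, so the ranges of the $P_t$ consist of symmetric tensors.

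Let $H=K^3/\eta^2$, and let $\tau=K^{-C_1}$ with $C_1$ large. Thus $\tau$ is smaller than any fixed power of $1/H$ that we need. Put
\[
\theta=\tau^{4/5},\qquad h=\tau^{1/4},\qquad\kappa=\tau^2/\log^mn,
\]
and assume
\begin{equation}\label{regime}
n\ge\kappa^{-2},\qquad w\le\kappa^2n^m .
\end{equation}
For $t\le N$ let $\pi_t$ be the projector onto $U_t=U(P_t)$. For $t=N+1$ put $P_t=0$ and let $\pi_t$ project onto the span of $\hat x$. Let $E_t$ be the event that
\begin{align}
\|v_i\|&\le2&&\text{for all }i,\label{E1}\\
\|\pi_tv_i\|^2&\le\tau&&\text{for }2t\le i\le K,\label{E2}\\
\|P_t(a_i-\pi_ta_i)^{\otimes m}\|&\le\tau^{3/4}&&\text{for }2t\le i<K.\label{E3}
\end{align}
In contrast with Lemma \ref{lift}, the thresholds do not grow with $t$. In exchange, the method is allowed to advance by two coordinates per round.

\begin{lemma}\label{main}
Under \eqref{regime}, the events $E_1,\dots,E_{N+1}$ all hold with probability at least $19/20$.
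\end{lemma}
\begin{proof}
\emph{Step 1: the modified experiment.} Replace \eqref{true} by
\[
Y_t=\sqrt\beta\,P_t\Big(\sum_{i<2t}a_i^{\otimes m}+\one_{E_t}\sum_{i\ge2t}a_i^{\otimes m}\Big)+P_tG_t .
\]
This does not change the probability that all the $E_t$ hold. Before $Y_t$ we add to the transcript a message $b_t$, which the method ignores. It tells whether $E_t$ holds. If so, it also lists vectors $u_{t,i}$ with $\|u_{t,i}-\pi_ta_i\|\le\tau$ for $2t\le i<K$. They are taken from a fixed $\tau$-net of the ball of radius $2\sqrt\tau$ in $U_t$. Such a net needs at most $\tau^{-\kappa n}$ points. So we may take $B=2K\kappa n\log(1/\tau)$, and then $KB\le n\tau^{3/2}$.

Expand $(a_i-\pi_ta_i)^{\otimes m}$ in powers of $\pi_ta_i$. On $E_t$, for $i\ge2t$, this gives
\begin{equation}\label{slice}
\big\|P_ta_i^{\otimes m}-m\,P_t\big(u_{t,i}\otimes a_i^{\otimes(m-1)}\big)\big\|\le C\tau^{3/4}.
\end{equation}

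Condition \eqref{E1} fails with probability at most $Ke^{-cn}$. Fix $0\le r\le N$. We bound the probabilities that \eqref{E2} and \eqref{E3} fail for $t=r+1$. If $r=0$, the transcript is empty, and Steps 3 and 5 apply with $\Prob=\Prob_0$. So let $r\ge1$.

\emph{Step 2: a crude bound on the information.} Put $j=2r$ and condition on $v_1,\dots,v_j$, of norms at most $2$. Define
\[
W_j=a_j^{\otimes(m-1)}-v_j^{\otimes(m-1)},\qquad W_i=a_i^{\otimes(m-1)}\quad(j<i<K).
\]
The rounds $t\le r$ have the form \eqref{exp} with
\[
X_t=\one_{E_t}\sqrt\beta\,P_t\Big(\sum_{i\ge j}a_i^{\otimes m}-m\,u_{t,j}\otimes v_j^{\otimes(m-1)}\Big).
\]
Indeed, the remaining part $\mu_t$ depends only on $v_1,\dots,v_j$, the past and $b_t$. By \eqref{slice},
\begin{equation}\label{X}
\Big\|X_t-\one_{E_t}\,m\sqrt\beta\sum_{i\ge j}P_t(u_{t,i}\otimes W_i)\Big\|\le C\sqrt\beta\,K\tau^{3/4}.
\end{equation}
In particular, $\|X_t\|^2\le\Lambda_t:=C\beta K^2\tau$, and $rB+\sum_t\Lambda_t\le CH\tau n\le\theta n$. So Lemma \ref{transfer}(i) applies with $k=\theta n$, and $2m\le k\le n$. The hidden element $\xi$ consists of $v_{j+1},\dots,v_K$ and the independent auxiliary randomness used in Step 4.

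\emph{Step 3: condition \eqref{E3}.} Let $i\ge2r+2$. Under $\Prob_0$ the vector $a_i\sim\mathcal N(0,2I/n)$ is independent of $P_{r+1}$. Lemmas \ref{transfer}(i) and \ref{light} give
\[
\E\|P_{r+1}(a_i-\pi_{r+1}a_i)^{\otimes m}\|\le C(\tau^2+\theta).
\]
By Markov's inequality, \eqref{E3} fails for this $i$ with probability at most $C\tau^{1/20}$.

\emph{Step 4: a finer bound on the information.} The same argument would give only $\|\pi_{r+1}v_i\|^2\lesssim\theta$, which is weaker than \eqref{E2}. Fix an index $i_0\ge2r+2$ and introduce a blurred copy of $v_{i_0}$:
\[
Z=\sqrt{hn}\,v_{i_0}+\gamma,\qquad\gamma\sim\mathcal N(0,I)\ \text{independent of everything else}.
\]
The method does not see $Z$.\footnote{Auxiliary Gaussian observations are a common tool for controlling overlaps in Bayesian inference, see \cite{BM}.} We show that the transcript is nearly independent of $Z$.

Let $e$ be any unit vector computed from $Z$, $\T_r$ and fresh randomness. If $i>j$ and $i\ne i_0$, then $v_i$ is independent of $e$ under $\Prob_0$. Moreover, $v_{i_0}$ is the sum of $\sqrt{h/n}\,Z/(1+h)$ and a centered Gaussian vector with covariance at most $I/n$. Under $\Prob_0$ the latter is independent of $e$. Since $\theta\le h$, Lemma \ref{transfer}(i) gives
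\begin{equation}\label{overlap}
\|\la v_i,e\ra\|_{L^{2m}(\Prob)}\le C\sqrt\theta\quad(i>j,\ i\ne i_0),\qquad\|\la v_{i_0},e\ra\|_{L^{2m}(\Prob)}\le C\sqrt h .
\end{equation}

Use fresh randomness to draw $(v_i')_{i>j}$ from the conditional law of $(v_i)_{i>j}$ given $(Z,\T_r)$, and put $a_i'=v_i'-v_{i+1}'$. The primed vectors have the same marginal law as the original ones. For $i>j$, apply \eqref{overlap} with $e=a_i'/\|a_i'\|$ and use Cauchy--Schwarz. Since $m\ge4$,
\[
\E\big\|\E[W_i\mid Z,\T_r]\big\|^2=\E\la a_i,a_i'\ra^{m-1}\le Ch^{(m-1)/2}\le C\tau^{3/8}.
\]
The tensor $W_j$ is a signed sum of products of $v_j$ and $v_{j+1}$, each with at least one factor $v_{j+1}$. Since $j+1\ne i_0$, the first bound in \eqref{overlap} gives
\[
\E\big\|\E[W_j\mid Z,\T_r]\big\|^2\le C\sum_{d=1}^{m-1}\E|\la v_{j+1},v_{j+1}'\ra|^d\le C\sqrt\theta\le C\tau^{3/8}.
\]
The objects $\one_{E_t}$, $P_t$ and $u_{t,i}$ are functions of $\T_r$, and $\|u_{t,i}\|\le2\sqrt\tau$. Taking conditional expectations in \eqref{X}, we obtain
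\[
\E\big\|\E[X_t\mid Z,\T_r]\big\|^2\le C\beta K^2\big(\tau\cdot\tau^{3/8}+\tau^{3/2}\big).
\]
By Lemma \ref{transfer}(ii), the relative entropy $\mathcal D$ between the two laws of $(Z,\T_r)$ satisfies
\[
\mathcal D\le CHn\tau^{11/8}.
\]

\emph{Step 5: condition \eqref{E2}.} Consider the event $\mathcal A=\{\|\pi_{r+1}Z\|\ge\frac12\sqrt{hn\tau}\}$, which is determined by $(Z,\T_r)$. The rank of $\pi_{r+1}$ is at most $n\tau^2$, which is much less than $hn\tau=n\tau^{5/4}$. Under $\Prob_0$, the vector $Z\sim\mathcal N(0,(1+h)I)$ is independent of $\pi_{r+1}$. The chi-square tail bound gives
\[
\Prob_0(\mathcal A)\le\exp(-cn\tau^{5/4}).
\]
Under $\Prob$, the vector $\gamma$ is independent of $(v_{i_0},\pi_{r+1})$. So $\|\pi_{r+1}\gamma\|\le\frac12\sqrt{hn\tau}$ with conditional probability at least $1/2$, and
\[
\Prob(\mathcal A)\ge\tfrac12\Prob\{\|\pi_{r+1}v_{i_0}\|^2>\tau\}.
\]
Data processing gives $\Prob(\mathcal A)\log(1/\Prob_0(\mathcal A))\le\mathcal D+\log2$. Therefore
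\[
\Prob\{\|\pi_{r+1}v_{i_0}\|^2>\tau\}\le CH\tau^{11/8-5/4}=CH\tau^{1/8}.
\]

Summing over the rounds and the indices, the total failure probability is at most
\[
Ke^{-cn}+CK^2\big(\tau^{1/20}+H\tau^{1/8}\big).
\]
This is less than $1/20$ when $C_1$ is large.
\end{proof}

The lemma shows that the output is almost orthogonal to $v_K$. This leads to the last theorem.

\begin{theorem}\label{thm:poly}
For every even $m\ge4$ there are $c,C>0$ with the following property. Let $N\ge1$, $n\ge3$, $L,R>0$ and
\[
\min\{n,\ n^m/w\}\ge(2N\log n)^C .
\]
For every randomized method of width $w$ with $N$ rounds there is a convex polynomial $f$ of degree $m$ on $\R^n$, with $\|D^mf\|_\op\le L$ and a minimizer of norm at most $R$, such that
\[
\Prob\Big\{f(\hat x)-\min f\ge\frac{c\,LR^m}{N^{(3m-2)/2}}\Big\}\ge\frac9{10}.
\]
\end{theorem}
\begin{proof}
For large $C$ the hypothesis implies \eqref{regime}. Let $V=[v_1,\dots,v_K]$. We have $\E\|V^TV-I\|^2\le2K^2/n$. By (G3) and Lemma \ref{main}, with probability at least $9/10$,
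\[
\|V^TV-I\|_\op\le\tfrac12,\qquad\|G\|_\op\le C\sqrt n,\qquad|\la v_K,\hat x\ra|\le\sqrt\tau\,\|\hat x\| .
\]
We work on this event. Since $\nabla^2\|x\|^m\succeq m\|x\|^{m-2}I$, a large $C_0$ makes the last bracket in \eqref{hard} convex and places it between $\|x\|^m$ and $C\|x\|^m$. So $f$ is convex. The bound on $V$ gives $\|D^mf\|_\op\le C$.

There is a point $\bar x$ of norm at most $\sqrt2$ with $\la v_i,\bar x\ra=K^{-1/2}$ for all $i$. At this point $f(\bar x)\le C\eta\le\Delta/2$ if $c_0$ is small. Since $f(x)\ge\eta\|x\|^m$, a minimizer exists and has norm at most $C$.

Suppose that $f(\hat x)<\Delta$. Then $\|\hat x\|^m\le1/c_0$, and hence $|\la v_K,\hat x\ra|\le K^{-1/2}/2$. The $K$ numbers $K^{-1/2}-\la v_1,\hat x\ra$ and $\la a_i,\hat x\ra$ then sum to at least $K^{-1/2}/2$. By Jensen's inequality, $f(\hat x)\ge K(K^{-3/2}/2)^m=\Delta$, a contradiction. So the error is at least $\Delta/2$. Rescale the argument and the values of $f$, and average over $f$.
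\end{proof}

Fix $\delta\in(0,1]$ and let $n$ be large. By Theorem \ref{thm:poly}, a method of width $n^{m-\delta}$ needs
\[
\Omega\Big(\min\Big\{(LR^m/\e)^{\frac2{3m-2}},\ n^{c\delta}\Big\}\Big)
\]
rounds to reach accuracy $\e\le cLR^m$. With width $\binom{n+m}m$, one round determines the polynomial.

\section{Applications to Parallel Methods and Sliding}

A batch of $b$ calls to a $q$th-order oracle consists of $O(bn^q)$ measurements. Conversely, interpolation of $D^qf$ implements a probe with $O(1+n^{q_s-q})$ such calls. So, for smooth enough functions, Theorem \ref{thm:rates} gives the order of the smallest batch that reaches each exponent.
\[
\begin{array}{l|ccc}
\text{oracle} & N^{-2} & N^{-5} & N^{-8}\\ \hline
\text{function values} & n & n^2 & n^4\\
\text{gradients} & 1 & n & n^3\\
\text{Hessians} & 1 & 1 & n^2\\
\text{third derivatives} & 1 & 1 & n
\end{array}
\]
The first column is the usual cost of the fast gradient method. In the other two columns, a batch of smaller order gives at best the rate of the preceding column. In particular, the first-order and zero-order schemes proposed in the conclusion of \cite{KG} have, up to logarithms, the smallest batch that improves on $N^{-2}$. They also have the best exponent for that batch.

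In distributed learning the objective is an average of local losses. Each round of communication often collects linear statistics of these losses, such as gradients, sketched Hessians, contractions of higher derivatives, or derivatives of a smoothed loss. Take all local losses equal to the hard function. Theorem \ref{thm:poly} then shows that no choice of $n^{4-\delta}$ such statistics per round brings the number of rounds below the order $\e^{-1/5}$, already in dimension polynomial in $1/\e$. Nonlinear messages, such as solutions of local subproblems, are outside our model.

The same holds for sliding. Let $f=g+h$, where the third derivatives of the two convex terms have Lipschitz constants $L_{3,g}$ and $L_{3,h}$. Set one term to zero and apply Theorem \ref{thm:poly} to the other. In polynomial dimension and with width $n^{4-\delta}$, the term $g$ must in the worst case be measured in $\Omega((L_{3,g}R^4/\e)^{1/5})$ rounds, and likewise for $h$. These are the two counts stated in \cite{KG}, up to logarithms.

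\section{Conclusion}

We have shown that the dimension-free convergence exponent of a method with a linear oracle is fixed by two quantities: the smoothness of the objective and the number of values read per round. Randomization, sketching and nonlocal measurements do not improve on interpolation of derivatives of even order. The exponent $5$ of the Hyperfast Second-Order Method is optimal for every budget from $n^2$ to $o(n^4)$.

Three gaps remain. First, Theorem \ref{thm:rates} has a logarithmic factor. With exact derivatives it is removed by the fast gradient method when $s=2$, by \cite[Theorem 1.2]{Dorn} when $s=m=4$, and by \cite{KovG,CHJJS} when $w(n)\ge cn^{s-1}$. We do not know whether it is needed in the other cases. Second, we count only measurements, and for $s\ge5$ the step \eqref{step} can be a nonconvex problem. Third, the exponent $C$ in Theorem \ref{thm:poly} is far from optimal, and that theorem does not cover $m=2$. The exact number of rounds when $n^m/w$ is a small power of $1/\e$ is open.

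\end{document}
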